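# Worst-Case Regret of Known, Rapidly Mixing Controlled Markov Chains with a Convex Class of Unknown Mean Losses Is a Modulus of Continuity, up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** A controlled Markov chain has $K$ states, $N$ actions, known transitions and uniform mixing time $\tau$. Its mean losses consist of a known part and an unknown bounded profile from a given convex class, and the second moments of the losses are at most $\sigma^2$. We ask which classes allow adaptation at a cost logarithmic in $K$. The answer is given by a one-sided modulus of continuity $\omega$ of the class. On every such chain, the time-averaged regret over $T$ steps can be made at most of order $\omega\big(\sqrt{(\sigma^2+\tau\ln T)\ln(NK)/T}\big)+\tau/T$. No entropy of the class or of the set of strategies appears. Conversely, for every class there is a chain with logarithmic mixing time on which every strategy has regret at least of order $\omega(\sigma/\sqrt{T\ln T})$. If the profile may vary in time along a sequence fixed in advance, both bounds hold without convexity. For time-varying profiles that are monotone in the state, the worst-case regret is $((\sigma^2+\tau)N\ln(NK)/T)^{1/3}$ up to absolute constants, provided that $K$ is large, $\tau\ge2\lceil\log_NK\rceil$ and $(\sigma^2+\tau)N\ln K\le T\le\sqrt K$.

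## 1. INTRODUCTION

A controller often knows how its system moves but not what the moves cost. Nazin and Miller (2011) studied this situation for finite controlled Markov chains (CMC). Their example was an Internet user who chooses a transmission rate without knowing the provider's packet rejection profile. Their main concern was high dimension, and they stated for a Mirror Descent Algorithm (MDA) the asymptotic rate
$$\big(\sigma^2N\ln(NK)\ln T/T\big)^{1/3},\tag{1}$$
in which the number of states enters only through a logarithm.

That statement concerns $T\to\infty$ at fixed $K$. The estimates behind it contain the inverse of the smallest stationary probability, which is at least $K$. In fact, no bound logarithmic in $K$ can hold at all horizons for arbitrary losses, because a single favourable state may be hidden among the others. Some prior knowledge of the losses is necessary. This paper determines which knowledge suffices, and at what rate, when the known dynamics are arbitrary apart from mixing.

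For unstructured losses and known transitions, regret bounds were obtained by Even-Dar et al. (2009) under full information and by Neu et al. (2014) under bandit feedback. Zimin and Neu (2013) and Dick et al. (2014) applied entropic mirror descent to occupation measures. The bandit bounds grow polynomially in $K$. Chatterjee and Sen (2021) obtained the rate $T^{-1/3}$, up to logarithms, for monotone mean rewards when the states are i.i.d. and unaffected by the control.

For general classes, the eluder bounds of Russo and Van Roy (2013) contain the metric entropy of the class. The decision-estimation coefficient [Foster et al. (2021a)] gives both upper and lower bounds, but they are separated by an estimation complexity. For convex classes the gap can be reduced to the logarithm of the number of decisions [Foster et al. (2022)] or of a fractional covering number [Chen et al. (2024)]. This is satisfactory for a bandit with moderately many arms, and a similar result holds for offline bandits [Decision-Entropy Modulus (2027)]. A CMC, however, has $N^K$ pure strategies, so the logarithm of their number is $K\ln N$.

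We show that, in the worst case over known rapidly mixing chains, one quantity determines the regret of every convex class up to factors logarithmic in $NK$ and $T$ and an additive term $2\tau/T$. For monotone profiles, which are natural for rejection probabilities, our upper bound has the form (1) with $\sigma^2+\tau$ in place of $\sigma^2\ln T$. It holds for all $K$ and $T$ and needs no monotonicity of the transitions. We also show that its factor $\ln K$ cannot be removed.

Several ingredients are borrowed. The two sums that define our modulus are those of the information ratio [Russo and Van Roy (2016)] and of the decoupling coefficient [Zhang (2022)]. The duality between moduli of continuity and affine estimators is due to Donoho (1994); see also Juditsky and Nemirovski (2009). Choosing the gradient estimate by a minimax problem is the idea of exploration by optimisation [Lattimore and György (2021)]. Delayed updates appear in Neu et al. (2014), and our hard instances resemble the stars of Foster et al. (2021b).

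The step that removes the dimension is to estimate each *entry* of the loss matrix from below, with a bias that is small only on average under the current occupation measure. Such an estimate is optimistic for all $N^K$ strategies at once. The only complexity then paid is the range $\ln(NK)$ of the entropy.

## 2. STATEMENT OF PROBLEM

### 2.1 Preliminary assumptions

Let $Z=\{1,\dots,K\}$ be the set of states and $U=\{1,\dots,N\}$ the set of actions, with $K,N\ge2$, and put $n\triangleq NK$. At time $t=0,\dots,T-1$ the controller observes the state $z_t$, applies an action $u_t$ and observes the loss $\xi_t$. We write $x_t\triangleq(z_t,u_t)$.

**A1.** Given the past and $x_t=(i,\ell)$, the next state and the loss are independent. The next state is $j$ with known probability $\pi^\ell_{ij}$. The law of $\xi_t$ depends only on $t$ and $(i,\ell)$; these laws are unknown and are fixed in advance.

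**A2.** The matrices $a_t$ of conditional mean losses belong to a known compact set $\mathcal A\subset[0,1]^{Z\times U}$.

**A3.** The conditional second moments of the losses are at most $\sigma^2$, where $\sigma\ge1$ is known.

The losses are *time-invariant* if their laws do not depend on $t$. This is the case considered by Nazin and Miller (2011).

### 2.2 Control strategies and regularity

A strategy chooses $u_t$, possibly at random, from the past observations and $z_t$. A stationary rule is a stochastic matrix $d=\|d_{i\ell}\|$. It induces the transition matrix $\Pi(d)$ with entries $\sum_\ell d_{i\ell}\pi^\ell_{ij}$.

**A4.** For a known integer $\tau\ge1$ and every rule $d$, any two rows of $\Pi(d)^\tau$ are at total variation distance at most $1/2$.

By compactness, A4 holds with some $\tau$ whenever every $\Pi(d)$ has a single ergodic class and this class is aperiodic. Transient states are allowed.

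Let $p(d)$ be the stationary distribution of $\Pi(d)$. The occupation measures $c_{i\ell}=p_i(d)d_{i\ell}$ form the polytope
$$C\triangleq\Big\{c\ge0\ \Big|\ \sum_{i,\ell}c_{i\ell}=1,\quad\sum_\ell c_{j\ell}=\sum_{i,\ell}c_{i\ell}\pi^\ell_{ij}\ \ \forall j\Big\}.$$
A point $c\in C$ is realized by the rule $d(c)$ that normalizes its rows, with zero rows replaced by uniform ones.

Suppose that $d=d(c)$ is applied from a state with law $\mu$. Since $\sum_{t\ge0}2^{-\lfloor t/\tau\rfloor}=2\tau$, assumption A4 gives, over any number of steps,
$$\Big|\sum_t\big(\mathbb E\xi_t-\langle c,a_t\rangle\big)\Big|\le2\tau\|\mu-p(d)\|_{TV}.\tag{2}$$

### 2.3 Optimization problem

The regret is
$$R_T\triangleq\frac1T\sum_{t<T}\mathbb E\xi_t-\min_{c\in C}\frac1T\sum_{t<T}\langle c,a_t\rangle .$$
For time-invariant losses, this is the excess of the time-averaged loss over the optimal stationary loss.

To compare different chains under the same prior knowledge, let $X$ be a finite set of labels with $|X|\ge2$, and let $\mathcal F\subset[0,1]^X$ be a nonempty compact class of *profiles*. A *system of type* $\mathcal F$ is a chain satisfying A4, with a given initial state, for which
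$$\mathcal A=\{(b+f\circ\chi)/4\mid f\in\mathcal F\}.\tag{3}$$
Here $b\in[0,3]^{Z\times U}$ is a known cost, $\chi:Z\times U\to X\cup\{*\}$ is a known labelling, and $f(*)\triangleq0$. The constants 3 and 4 only fix the scale. In congestion control, $b$ accounts for the throughput and $f$ for the rejections.

For given $K,N,\sigma,\tau$, define
$$\mathcal R_T(\mathcal F)\triangleq\sup_{\text{systems of type }\mathcal F}\ \inf_{\text{strategies}}\ \sup_{\text{losses}}R_T,$$
where the losses satisfy A1–A3. Let $\mathcal R^0_T(\mathcal F)\le\mathcal R_T(\mathcal F)$ be the same quantity for time-invariant losses. The symbol $O(1)$ denotes an absolute constant.

## 3. MAIN RESULTS

A *configuration* consists of a distribution $p$ on $X$ and functions $f$ and $f_x$, $x\in X$, in the convex hull of $\mathcal F$. Put $g_x\triangleq f-f_x$. The modulus of $\mathcal F$ is the following maximum over configurations:
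$$\omega_{\mathcal F}(r)\triangleq\max\Big\{\sum_xp(x)g_x(x)\ \Big|\ \sum_{x,y}p(x)p(y)g_x(y)^2\le r^2\Big\}.\tag{4}$$
It measures how far a profile can be lowered at a random point while changing by at most $r$, in mean square, at an independent point. We define $\omega_{\mathcal A}$ in the same way on $Z\times U$. Let $\operatorname{osc}\mathcal F$ be the largest value of $f(x)-f'(x)$ over $x\in X$ and $f,f'\in\mathcal F$.

**Proposition 1.**

(i) The function $\omega_{\mathcal F}$ is nondecreasing, $\omega_{\mathcal F}(\theta r)\ge\theta\,\omega_{\mathcal F}(r)$ for $0\le\theta\le1$, and $\omega_{\mathcal F}(r)\ge\min\{r,\operatorname{osc}\mathcal F\}$.

(ii) Every system of type $\mathcal F$ satisfies $\omega_{\mathcal A}\le\omega_{\mathcal F}$.

(iii) If $\mathcal F$ has affine dimension $m$, then $\omega_{\mathcal F}(r)\le r\sqrt m$.

(iv) The class $\mathcal S=\{f\ge0\mid\sum_xf(x)\le1\}$ satisfies $\omega_{\mathcal S}(r)\le2r^{2/3}$. The classes $1-\mathcal S$ and $[0,1]^X$ both have modulus $\min\{1,r\sqrt{|X|}\}$.

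(v) The class $\mathcal M$ of matrices in $[0,1]^{Z\times U}$ that are nondecreasing in the state for each action satisfies $\omega_{\mathcal M}(r)\le\frac32(Nr^2)^{1/3}$.

For $T\ge2\tau\ln n$, put
$$B\triangleq\tau\Big\lceil\log_2\frac T{\tau\ln n}\Big\rceil,\qquad r_T\triangleq\sqrt{\frac{(\sigma^2+15\tau)\ln n}T},\qquad\varepsilon_0\triangleq\sqrt{\frac{B\ln n}T}.\tag{5}$$

**Theorem 1.** Let A1–A4 hold and $T\ge2\tau\ln n$. For any $\varepsilon\ge\omega_{\mathcal A}(r_T)+\varepsilon_0$, the strategy of Section 4 with parameter $\varepsilon$ satisfies
$$R_T\le145\,\varepsilon .$$

**Theorem 2.** Let $K\ge4|X|$, $\tau\ge2\lceil\log_N|X|\rceil$ and $T\ge\max\{16,\tau\}$. Then
$$\mathcal R_T(\mathcal F)\ge2^{-14}\,\omega_{\mathcal F}\Big(\frac\sigma{\sqrt{T\log_2T}}\Big).$$
If $\mathcal F$ is convex, the same bound holds for $\mathcal R^0_T(\mathcal F)$.

Together these theorems give the characterization.

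**Corollary 1.** Assume the conditions of Theorem 2 and $T\ge2\tau\ln n$, and put $\omega_T\triangleq\omega_{\mathcal F}(\sigma/\sqrt T)$. Then
$$\frac{2^{-14}\,\omega_T}{\sqrt{\log_2T}}\ \le\ \mathcal R_T(\mathcal F)\ \le\ O(1)\sqrt{\Big(1+\frac{\tau\ln T}{\sigma^2}\Big)\ln(NK)}\ \,\omega_T+\frac{2\tau}T .$$
If $\mathcal F$ is convex, both inequalities also hold for $\mathcal R^0_T(\mathcal F)$.

For monotone profiles, the gap between the bounds can be reduced to a constant factor.

**Theorem 3.** For all values of the parameters,
$$\mathcal R_T(\mathcal M)\le O(1)\Big(\frac{(\sigma^2+\tau)N\ln(NK)}T\Big)^{1/3}.$$
Suppose further that $K\ge10^8$, $\tau\ge2\lceil\log_NK\rceil$ and $(\sigma^2+\tau)N\ln K\le T\le\sqrt K$. Then
$$\mathcal R^0_T(\mathcal M)\ge\frac1{1536}\Big(\frac{\sigma^2N\ln K}T\Big)^{1/3},\qquad\mathcal R_T(\mathcal M)\ge\frac1{1536}\Big(\frac{\tau N\ln K}T\Big)^{1/3}.$$
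Both lower bounds are attained with the identity labelling.

In this range $N\le\sqrt K$, so $\ln(NK)\le\frac32\ln K$. Hence Theorem 3 determines $\mathcal R_T(\mathcal M)$ up to constants. It also determines $\mathcal R^0_T(\mathcal M)$ when $\tau\le\sigma^2$. In particular, neither $\ln n$ nor $\tau$ can be removed from $r_T$ in Theorem 1.

*Remark 1.* All lower bounds use nonnegative losses. Theorem 2 with $\mathcal F=[0,1]^X$ and $|X|=\lfloor K/4\rfloor$ shows that, without prior knowledge, the worst-case regret stays above an absolute constant as long as $T\ln T\le K$. Thus (1) cannot hold uniformly in $K$ for arbitrary losses.

*Remark 2.* The classes $\mathcal S$ and $1-\mathcal S$ have the same covering numbers and the same eluder dimension. By Proposition 1(iv), on rapidly mixing chains the first permits regret $T^{-1/3}$ up to logarithms, while the second requires a horizon nearly linear in $|X|$. Therefore no complexity measure that is invariant under reflection can replace (4).

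## 4. DEFINITION OF THE STRATEGY

Replacing $\mathcal A$ by its convex hull does not change $\omega_{\mathcal A}$, so we assume that $\mathcal A$ is convex. Let $S$ be the set of pairs $x$ with $c(x)>0$ for some $c\in C$. All vectors below are indexed by $S$ and extended by zero outside it.

Define the entropy and the mirror map by
$$V(c)\triangleq\sum_xc(x)\ln c(x),\qquad G(\zeta)\triangleq\arg\min_{c\in C}\{\langle c,\zeta\rangle+V(c)\}.$$
The vector $G(\zeta)$ is positive on $S$, because $t\ln t$ has slope $-\infty$ at zero. The tuning parameters are
$$\lambda\triangleq r_T^2/\varepsilon,\qquad\eta\triangleq\varepsilon_0^2/(2\varepsilon).\tag{6}$$

Next we design the gradient estimate. For $c\in C$ positive on $S$, write $\langle\phi,a\rangle_c=\sum_yc(y)\phi(y)a(y)$, with the corresponding norm $\|\cdot\|_c$. Given weight vectors $\phi_x$, $x\in S$, put
$$\beta_x\triangleq\min_{a\in\mathcal A}\{a(x)-\langle\phi_x,a\rangle_c\}-\lambda\|\phi_x\|_c^2,\qquad\Delta_x(a)\triangleq a(x)-\beta_x-\langle\phi_x,a\rangle_c .\tag{7}$$
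Thus $\beta_x+\langle\phi_x,a\rangle_c$ underestimates $a(x)$, and $\Delta_x(a)$ is its bias. We choose the weights that solve the strictly convex problem
$$\max_{a\in\mathcal A}\sum_xc(x)\Delta_x(a)\to\min,\qquad\text{subject to }\lambda\|\phi_x\|_c^2\le1\ \ \forall x.\tag{8}$$

Divide time into blocks $I_s=\{sB,\dots,(s+1)B-1\}$, $s=0,\dots,M$, where $M=\lfloor T/B\rfloor-1$. Let $[\,\cdot\,]$ denote projection onto the interval $[-1/4,1/4]$.

1. Put $\zeta_0=0$ and $c_0=c_1=c_2=G(0)$. Apply the rule $d(c_0)$ on $I_0$.
2. For $s=1,\dots,M$:

   a. solve (8) with $c=c_s$;

   b. apply the rule $d(c_s)$ on $I_s$;

   c. compute the stochastic gradient
   $$\Xi_s(x)=[\eta\,\hat a_s(x)],\qquad\hat a_s(x)=\beta_x+\frac1B\sum_{t\in I_s}\phi_x(x_t)\xi_t;$$

   d. put $\zeta_s=\zeta_{s-1}+\Xi_s$ and $c_{s+2}=G(\zeta_s)$.
3. Act arbitrarily during the remaining steps, of which there are fewer than $B$.

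*Remark 3.* The data of block $s$ first affect the control in block $s+2$. The intervening block lets the chain forget the states from which the new rule was computed. Each block requires two convex programs, with at most $n$ and $n^2$ variables, and the vertices of $C$ are never enumerated.

## 5. CONCLUSIONS

The modulus (4) measures the value of prior knowledge about the losses when the dynamics are known. In the worst case over rapidly mixing chains, it determines the regret up to logarithms and the term $2\tau/T$. This holds for every convex class, and for every class when the losses may vary in time. For monotone profiles, it yields the cube-root rate with a logarithm of the number of states that Nazin and Miller (2011) were seeking.

The results have three limits. The lower bounds concern the worst chain of a given type, and a particular chain may be easier. For time-invariant losses, we have not determined the dependence on $\tau$ when $\tau\gg\sigma^2$. A nonconvex class of time-invariant losses may also be easier than its convex hull.

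## Appendix A. PROOFS

### A.1 Proof of Proposition 1

(i) Monotonicity is clear. By convexity, each $g_x$ may be multiplied by any factor in $[0,1]$, which gives the second claim. For the third, take $p$ to be a point mass.

(ii) Take a configuration for $\mathcal A$. It is given by a distribution $p$ on pairs $e$ and by profiles $f,f_e$. Let $\bar p(x)=p(\chi^{-1}(x))$ for $x\in X$ and $P=\sum_x\bar p(x)$. We may assume $P>0$. Let $\bar g_x$ be the $p$-average of $f-f_e$ over $e\in\chi^{-1}(x)$, or zero if $\bar p(x)=0$.

The configuration with distribution $\bar p/P$ and differences $P\bar g_x/4$ has the same objective in (4). By Jensen's inequality, its constraint sum is no larger.

(iii) The matrix with entries $\sqrt{p(x)p(y)}\,g_x(y)$ has rank at most $m$ and Frobenius norm at most $r$. Its trace, which is the objective, is therefore at most $r\sqrt m$. This is the argument of Russo and Van Roy (2016).

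(iv) For $\mathcal S$ we have $g_x(x)\le f(x)$, so the points with $p(x)\le\delta$ contribute at most $\delta$. There are at most $1/\delta$ other points, and by Cauchy–Schwarz they contribute at most $r/\sqrt\delta$. Take $\delta=r^{2/3}$.

For the other two classes, the upper bound follows from (iii) and $\omega\le1$. It is attained by uniform $p$, $f\equiv1$ and $g_x(y)=\min\{1,r\sqrt{|X|}\}\mathbf 1\{y=x\}$.

(v) Fix $\delta>0$ and an action whose column has $p$-mass $q>0$. Let $Q$ be the nondecreasing map from $(0,q]$ to this column that carries Lebesgue measure to $p$. Put $F(s)=f(Q(s))$ for $s>0$ and $F(s)=0$ for $s\le0$. Let $x=Q(s)$ and $s'<s$. Since $f_x$ is monotone and nonnegative,
$$g_x(x)\le F(s)-F(s')+g_x(Q(s'))\mathbf 1\{s'>0\}.$$
Average over $s'\in(s-\delta,s)$, integrate over $s\in(0,q]$, and sum over the actions.

For $e>0$ we have $\int_0^q(F(s)-F(s-e))\,ds\le e$, so the terms in $F$ contribute at most $N\delta/2$. The last term is integrated with weight $1/\delta$ over a region of total area at most $\delta$. By Cauchy–Schwarz it contributes at most $r/\sqrt\delta$. Take $\delta=(r/N)^{2/3}$. ▲

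### A.2 Auxiliary lemmas

**Lemma 1.** The solution of (8) satisfies, for all $a\in\mathcal A$ and $x\in S$,
$$\Delta_x(a)\ge\lambda\|\phi_x\|_c^2,\qquad\sum_xc(x)\Delta_x(a)\le\varepsilon .$$

*Proof.* The first inequality follows from (7). For $a,a_x\in\mathcal A$ write $g_x=a-a_x$. The value of (8) is
$$\min_\phi\ \max_{a,(a_x)}\ \sum_xc(x)\big\{g_x(x)-\langle\phi_x,g_x\rangle_c+\lambda\|\phi_x\|_c^2\big\}.$$
The expression is continuous, convex in $\phi$ and affine in $(a,(a_x))$, and both domains are convex and compact. By the minimax theorem, we may choose $\phi$ after $a$ and $(a_x)$.

If $\|g_x\|_c^2\le4\lambda$, take $\phi_x=g_x/(2\lambda)$. The term in braces becomes $g_x(x)-\|g_x\|_c^2/(4\lambda)$. Otherwise take $\phi_x=g_x/(\sqrt\lambda\|g_x\|_c)$. The term is then at most $1-2+1=0$, which is the value obtained by replacing $a_x$ with $a$.

Hence the value of (8) is at most $\sup_{r\ge0}\{\omega_{\mathcal A}(r)-r^2/(4\lambda)\}$. Write $r=\theta r_T$. By Proposition 1(i) and (6), this supremum is at most
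$$\varepsilon\sup_{\theta\ge0}\big\{\max(1,\theta)-\theta^2/4\big\}=\varepsilon.\qquad▲$$

Put $\kappa\triangleq3\eta\varepsilon=\frac32\varepsilon_0^2$ and $\bar a_s\triangleq B^{-1}\sum_{t\in I_s}a_t\in\mathcal A$. For a fixed value $c$ of $c_s$, let $\mathbb E^\circ$ denote expectation when block $s$ starts from the stationary law $p(d(c))$. Squares of vectors are taken entrywise.

**Lemma 2.** For every $x\in S$,
$$\mathbb E^\circ\{\Xi_s(x)+2\Xi_s(x)^2\}\le\eta\bar a_s(x)+\kappa.\tag{A.1}$$
Moreover,
$$\mathbb E^\circ\langle c,\Xi_s\rangle\ge\eta\langle c,\bar a_s\rangle-\kappa,\qquad\mathbb E^\circ\langle c,\Xi_s^2\rangle\le\kappa.\tag{A.2}$$

*Proof.* Fix $x$ and abbreviate $\phi=\phi_x$, $\bar a=\bar a_s(x)$, $\Delta=\Delta_x(\bar a_s)$. Under $\mathbb E^\circ$ every $x_t$ in the block has law $c$. Therefore $\hat a_s(x)=\bar a-\Delta+e$ with $\mathbb E^\circ e=0$.

We first bound the variance of $e$. Let $P$ be the transition matrix of the pairs $x_t$, and put $\varphi_j=2^{-\lfloor(j-1)/\tau\rfloor}$ for $j\ge1$. By A4 and stationarity,
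$$\sum_{y'}|P^j(y,y')-c(y')|\le2\varphi_j,\qquad\sum_yc(y)|P^j(y,y')-c(y')|\le2c(y').$$
Put $\psi_t=\phi\,a_t$, so that $\|\psi_t\|_c\le\|\phi\|_c$. Cauchy–Schwarz with the weights $c(y)|P^j(y,y')-c(y')|$ gives
$$\big|\operatorname{Cov}\big(\psi_t(x_t),\psi_{t+j}(x_{t+j})\big)\big|\le2\sqrt{\varphi_j}\,\|\phi\|_c^2 .$$
Also $1+4\sum_{j\ge1}\sqrt{\varphi_j}=1+4\tau/(1-2^{-1/2})\le15\tau$. Given the path, the losses are independent with variances at most $\sigma^2$. Hence $\mathbb E^\circ e^2\le(\sigma^2+15\tau)\|\phi\|_c^2/B$. By (5), (6) and Lemma 1,
$$2\eta\,\mathbb E^\circ e^2\le\lambda\|\phi\|_c^2\le\Delta.\tag{A.3}$$

The function $w\mapsto[w]+2[w]^2$ is nondecreasing and does not exceed $w+2w^2$. We have $\eta\hat a_s(x)\le\eta(\bar a-\lambda\|\phi\|_c^2+e)$ and $|\bar a-\lambda\|\phi\|_c^2|\le1$. So the left side of (A.1) is at most
$$\eta\bar a-\eta\lambda\|\phi\|_c^2+2\eta^2+2\eta^2\mathbb E^\circ e^2\le\eta\bar a+2\eta^2 .$$
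Since $\eta\le\varepsilon/2$, this proves (A.1).

Now put $w=\eta(\bar a+e)$, so that $\Xi_s(x)=[w-\eta\Delta]$. By (A.3), $\mathbb E^\circ w^2\le\eta^2+\eta\Delta/2$. Using $\Delta\ge0$ and $(w-\frac14)_+\le w^2$, we get
$$\Xi_s(x)\ge w-\eta\Delta-w^2,\qquad\Xi_s(x)^2\le2w^2+2\min\{\eta\Delta,\tfrac14\}^2\le2w^2+\tfrac12\eta\Delta .$$
Consequently,
$$\mathbb E^\circ\Xi_s(x)\ge\eta\bar a-\eta^2-\tfrac32\eta\Delta,\qquad\mathbb E^\circ\Xi_s(x)^2\le2\eta^2+\tfrac32\eta\Delta .$$
Averaging with the weights $c(x)$ and applying Lemma 1 gives (A.2). ▲

For probability measures, let $H(\mu,\nu)\triangleq\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, and let $\mathrm{KL}$ denote relative entropy. We use the standard facts that $\|\mu-\nu\|_{TV}^2\le H(\mu,\nu)\le\mathrm{KL}(\mu\|\nu)$ and that $H$ does not increase under a Markov kernel.

**Lemma 3.** If $|\psi|\le1/4$, then
$$|\mathbb E_\mu\psi-\mathbb E_\nu\psi|\le2\mathbb E_\nu\psi^2+H(\mu,\nu),\qquad\mathbb E_\mu\psi^2\le2\mathbb E_\nu\psi^2+\tfrac18H(\mu,\nu).$$

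*Proof.* In terms of densities, $\mu-\nu=(\sqrt\mu-\sqrt\nu)^2+2\sqrt\nu(\sqrt\mu-\sqrt\nu)$. So the first difference is at most
$$H/4+2(H\,\mathbb E_\nu\psi^2)^{1/2}\le2\mathbb E_\nu\psi^2+3H/4 .$$
The second inequality follows from $\mu\le2\nu+2(\sqrt\mu-\sqrt\nu)^2$. ▲

The last lemma is the usual mirror descent estimate, together with a bound on the movement of the iterates.

**Lemma 4.** Put $v_s\triangleq\langle c_{s+1},\Xi_s^2\rangle$. For every $c^*\in C$,
$$\sum_{s=1}^M\langle c_{s+1}-c^*,\Xi_s\rangle\le\ln n+\sum_{s=1}^Mv_s,\qquad H(c_{s+1},c_{s+2})\le v_s .$$

*Proof.* Let $W(\zeta)=\min_{c\in C}\{\langle c,\zeta\rangle+V(c)\}$. First-order optimality gives
$$\langle c,\zeta\rangle+V(c)\ge W(\zeta)+\mathrm{KL}(c\,\|\,G(\zeta)),\qquad c\in C.\tag{A.4}$$
Apply (A.4) with $\zeta=\zeta_{s-1}$ and $c=c_{s+2}$. The Gibbs variational inequality and the bound $e^{-w}\le1-w+w^2$ for $|w|\le1$ yield
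$$\begin{aligned}W(\zeta_s)-W(\zeta_{s-1})&\ge\langle c_{s+2},\Xi_s\rangle+\mathrm{KL}(c_{s+2}\|c_{s+1})\\&\ge-\ln\langle c_{s+1},e^{-\Xi_s}\rangle\ \ge\ \langle c_{s+1},\Xi_s\rangle-v_s .\end{aligned}\tag{A.5}$$
Sum over $s$ and use $W(0)\ge-\ln n$ and $W(\zeta_M)\le\langle c^*,\zeta_M\rangle$. This proves the first claim.

With $\zeta=\zeta_s$ and $c=c_{s+1}$, inequality (A.4) reads
$$W(\zeta_{s-1})+\langle c_{s+1},\Xi_s\rangle\ge W(\zeta_s)+\mathrm{KL}(c_{s+1}\|c_{s+2}).$$
Adding (A.5) gives $\mathrm{KL}(c_{s+1}\|c_{s+2})\le v_s$. ▲

### A.3 Proof of Theorem 1

Since $R_T\le1$, we may assume $\varepsilon\le1/145$. Then $B/T\le\varepsilon^2$, so $M\ge1$. Put $H_s=H(c_{s-1},c_s)$ and $\gamma=2^{-B/\tau}$. By (5), $\gamma\le\varepsilon_0^2\le\kappa$.

*Step 1: comparison with a stationary block.* Let $\mathcal G_s$ be the history up to and including the first state of block $s-1$. Both $c_{s-1}$ and $c_s$ are $\mathcal G_s$-measurable.

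Given $\mathcal G_s$, the law of the first state of block $s$ is within $\gamma$ of $p(d(c_{s-1}))$ in total variation. The laws $p(d(c_{s-1}))$ and $p(d(c_s))$ are the state marginals of $c_{s-1}$ and $c_s$. Hence the two laws of block $s$ started from them are at $H$-distance at most $H_s$. Lemma 3 gives, for each $x$,
$$\big|\mathbb E\{\Xi_s(x)\mid\mathcal G_s\}-\mathbb E^\circ\Xi_s(x)\big|\le2\mathbb E^\circ\Xi_s(x)^2+H_s+\kappa/2,\tag{A.6}$$
$$\mathbb E\{\Xi_s(x)^2\mid\mathcal G_s\}\le2\mathbb E^\circ\Xi_s(x)^2+H_s/8+\kappa/2.\tag{A.7}$$

*Step 2: the iterates move slowly.* We claim that $\mathbb EH_s\le8\kappa$ for all $s$. We have $H_1=H_2=0$. Suppose that the claim holds for $s$ and $s+1$. By (A.2) and (A.7),
$$\mathbb E\langle c_s,\Xi_s^2\rangle\le\tfrac72\kappa.\tag{A.8}$$
Lemma 3 gives $v_s\le2\langle c_s,\Xi_s^2\rangle+H_{s+1}/8$. By Lemma 4,
$$\mathbb EH_{s+2}\le\mathbb Ev_s\le8\kappa,\tag{A.9}$$
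which completes the induction.

*Step 3: regret of the occupation measures.* Let $c^*$ attain the minimum in the definition of $R_T$. It is not random. From (A.1) and (A.6),
$$\mathbb E\langle c^*,\Xi_s\rangle\le\eta\langle c^*,\bar a_s\rangle+\tfrac{19}2\kappa .$$
From (A.2) and (A.6),
$$\mathbb E\langle c_s,\Xi_s\rangle\ge\eta\,\mathbb E\langle c_s,\bar a_s\rangle-\tfrac{23}2\kappa .$$
From Lemma 3 and (A.8),
$$\mathbb E\langle c_{s+1},\Xi_s\rangle\ge\mathbb E\langle c_s,\Xi_s\rangle-15\kappa .$$
Substituting these three bounds and (A.9) into Lemma 4, we obtain
$$\frac BT\sum_{s=1}^M\mathbb E\langle c_s-c^*,\bar a_s\rangle\le\frac{B(\ln n+44M\kappa)}{T\eta}\le2\varepsilon+132\varepsilon .$$

*Step 4: the actual losses.* By (2), the conditional expectation of the total loss on $I_s$ given $\mathcal G_s$ exceeds $B\langle c_s,\bar a_s\rangle$ by at most $2\tau(\gamma+\sqrt{H_s})$. Since $\tau M\le T$, these excesses add to $R_T$ at most
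$$2(\gamma+\sqrt{8\kappa})\le2(\varepsilon^2+\sqrt{12}\,\varepsilon)\le9\varepsilon .$$
The block $I_0$ and the final steps add at most $2B/T\le2\varepsilon$. The total is $145\varepsilon$. ▲

### A.4 A chain for the lower bounds

Let $Y$ be a set of at least two *arms*. Put $h_0=\lceil\log_N|Y|\rceil$ and let $h\ge h_0$.

The *transit states* form a path of $h-h_0$ states followed by the internal nodes of a complete $N$-ary tree of depth $h_0$. The first transit state is called the root and is the initial state. On the path every action moves forward, and in the tree the action selects a child.

The leaves are mapped onto $Y$. Entering a leaf mapped to $y$ means entering one of two *arm states* $(y,1)$, $(y,2)$, chosen by a fair coin. The chain then stays in that state.

Finally, each transition is independently replaced, with probability $1/(2h)$, by a return to the root. This construction uses at most $h-h_0+4|Y|$ states. Any surplus states lead to the root.

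Every row of $\Pi(d)$ gives the root mass at least $1/(2h)$, so A4 holds for all $\tau\ge2h$. Let $y_t$ be the arm occupied at time $t$, with $y_t=\emptyset$ in transit. Under every strategy, $\mathbb P\{y_t\ne\emptyset\}$ equals $0$ for $t<h$ and $\alpha\triangleq(1-\frac1{2h})^h\ge\frac12$ for $t\ge h$. So for $T\ge2h$,
$$\frac14\le\frac1T\sum_{t<T}\mathbb P\{y_t\ne\emptyset\}\le\alpha.\tag{A.10}$$

Consider time-invariant means $a$ that equal $1/2$ outside the arm states. Define the gain of an arm by
$$\Gamma(y)\triangleq\frac12-\frac12\sum_{e=1,2}\min_\ell a((y,e),\ell),$$
and suppose that $\Gamma^*\triangleq\max_y\Gamma(y)\ge0$. The optimal stationary loss is at most $\frac12-\alpha\Gamma^*$. Given $y_t=y$, the two states of arm $y$ are equally likely. Together with (A.10), this gives
$$R_T\ge\frac1T\,\mathbb E\sum_{t:\,y_t\ne\emptyset}\big(\Gamma^*-\Gamma(y_t)\big).\tag{A.11}$$

Unless stated otherwise, a loss with mean $a$ equals $\sigma^2$ with probability $a/\sigma^2$ and is zero otherwise. Then A3 holds. Bounding relative entropy by $\chi^2$-divergence, we find that two such laws satisfy
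$$\mathrm{KL}(\text{mean }a\,\|\,\text{mean }a')\le\frac{16(a-a')^2}{3\sigma^2}\qquad\text{for }a'\in[\tfrac14,\tfrac34].\tag{A.12}$$

**Lemma 5.** Let $T\ge2h$, and let $\vartheta$ be a random index with finitely many values. In model $\vartheta$, let all mean losses at arm $y$ equal $\frac12-\Gamma_\vartheta(y)$, where $|\Gamma_\vartheta|\le\frac14$ and $\Gamma^*_\vartheta\ge0$. Call $y$ *good* if $\Gamma_\vartheta(y)>\Gamma^*_\vartheta-\delta$. Suppose that every arm $y$ satisfies
$$\mathbb P\{y\text{ is good}\}\le\frac12,\qquad\mathbb E\,\Gamma_\vartheta(y)^2\le\frac{\sigma^2}{1024\,T}.$$
Then every strategy has $R_T\ge\delta/16$ in one of the models.

*Proof.* Let $P_\vartheta$ be the law of the observations in model $\vartheta$, and let $P_0$ be their law when all means equal $1/2$. By the chain rule and (A.12),
$$\mathrm{KL}(P_0\|P_\vartheta)\le6\sigma^{-2}\,\mathbb E_0\sum_{t:\,y_t\ne\emptyset}\Gamma_\vartheta(y_t)^2 .$$
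The average of this over $\vartheta$ is at most $6/1024$. By Pinsker's inequality, the average of $\|P_0-P_\vartheta\|_{TV}$ is at most $1/16$.

Under $P_0$ the path is independent of $\vartheta$. By (A.10), the expected fraction of time spent at arms that are not good is then at least $1/8$. Under $P_\vartheta$ it is therefore at least $1/16$ on average over $\vartheta$. Now apply (A.11). ▲

### A.5 Proofs of Theorem 2 and Corollary 1

First let $\mathcal F$ be convex. Put $r=\sigma/(32\sqrt{T\log_2T})$ and $\rho=\omega_{\mathcal F}(r)$, and fix a configuration that attains $\rho$. By Proposition 1(i), it suffices to force regret $\rho/512$.

We use the chain of Section A.4 with $|Y|\le|X|$ and $h=h_0$. It has at most $K$ states, and $2h\le\tau\le T$. Pairs outside the arm states have label $*$ and $b=2$.

*Case 1: $\rho\le\sigma/\sqrt T$.* Some $x$ has $g_x(x)\ge\rho$. By convexity there are $f_+,f_-\in\mathcal F$ with $f_-(x)-f_+(x)=\rho/4$. Use two arms. The first has label $x$ and $b=2-\frac12(f_+(x)+f_-(x))$. The second has label $*$ and $b=2$. Under $f_\pm$ their gains are $\pm\rho/32$ and $0$. Lemma 5 with a uniform sign and $\delta=\rho/32$ gives regret at least $\rho/512$.

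*Case 2: $\rho>\sigma/\sqrt T$.* We first equalize the values $g_x(x)$. Let $J=\lfloor\log_2T\rfloor$ and, for $j=0,\dots,J-1$, put
$$X_j=\{x\mid2^{j-1}\rho\le g_x(x)<2^j\rho\},$$
$$\rho_j=\sum_{x\in X_j}p(x)g_x(x),\qquad r_j^2=\sum_{x,y\in X_j}p(x)p(y)g_x(y)^2 .$$
Since $2^{J-1}\rho>\sqrt T/4\ge1$, these sets contain every $x$ with $g_x(x)\ge\rho/2$. Hence $\sum_j\rho_j\ge\rho/2$, while $\sum_jr_j\le r\sqrt J$. So there is a $j$ with $\rho_j>0$ and $r_j/\rho_j\le2r\sqrt J/\rho$.

Let $P=p(X_j)$, and let $q$ be $p$ conditioned on $X_j$. For $x\in X_j$ put
$$\tilde g_x=\frac\rho{2g_x(x)}\,g_x .$$
We have $g_x(x)\ge\rho/2$ and $g_x(x)\ge\rho_j/(2P)$, so the scalar factor is at most $\min\{1,\rho P/\rho_j\}$. Consequently $f-\tilde g_x\in\mathcal F$, $\tilde g_x(x)=\rho/2$, and
$$\sum_{x,y}q(x)q(y)\tilde g_x(y)^2\le\rho^2r_j^2/\rho_j^2\le4r^2J .$$

Next we discard the informative points. Let $Y$ consist of those $y\in X_j$ with $\sum_xq(x)\tilde g_x(y)^2\le8r^2J$. By Markov's inequality, $q(Y)\ge1/2$.

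Give arm $y\in Y$ the label $y$ and $b=2-f(y)$. Draw $\vartheta$ from $q$ conditioned on $Y$, and use the profile $f-\tilde g_\vartheta$. Then $\Gamma_\vartheta=\tilde g_\vartheta/4$ and $\Gamma^*_\vartheta\ge\rho/8$. For every $y\in Y$,
$$\mathbb E\,\Gamma_\vartheta(y)^2\le r^2J\le\frac{\sigma^2}{1024\,T}.$$
Take $\delta=\rho/16$. A good arm has $\Gamma_\vartheta(y)>\rho/16$. By Markov's inequality, this has probability at most $\sigma^2/(4T\rho^2)<1/4$. Since some arm is always good, it also follows that $|Y|\ge2$. Lemma 5 gives regret at least $\rho/256$.

*General $\mathcal F$.* Build the above system for the convex hull of $\mathcal F$ and fix a strategy. Let $\bar f$ be a profile in the hull on which the strategy has the stated regret. Draw i.i.d. profiles $f_t\in\mathcal F$ with mean $\bar f$.

The two-point loss law is affine in its mean, so the observations have the same law as under $\bar f$. The expected minimum in the definition of $R_T$ is at most the minimum for $\bar f$. Hence some realization of the sequence $(f_t)$ gives at least the same regret. ▲

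*Proof of Corollary 1.* The lower bound follows from Theorem 2 and Proposition 1(i).

If $\varepsilon_0\le\operatorname{osc}\mathcal F$, then $\varepsilon_0\le\omega_{\mathcal F}(\varepsilon_0)$. Theorem 1 and Proposition 1(ii) give $R_T\le145(\omega_{\mathcal F}(r_T)+\omega_{\mathcal F}(\varepsilon_0))$.

Otherwise $\operatorname{osc}\mathcal F\le\omega_{\mathcal F}(\varepsilon_0)$. Apply the optimal stationary rule for any fixed member of $\mathcal A$. By (2) and (3), it has $R_T\le\frac12\operatorname{osc}\mathcal F+2\tau/T$.

Both $r_T$ and $\varepsilon_0$ are at most $O(1)\sqrt{(\sigma^2+\tau\ln T)\ln n/T}$. Proposition 1(i) completes the proof. ▲

### A.6 Proof of Theorem 3

The upper bound is trivial if $T<2\tau\ln n$. Otherwise put $y=\tau\ln n/T\le1/2$. Then $\varepsilon_0=(y\lceil\log_2(1/y)\rceil)^{1/2}\le O(1)y^{1/3}$, and the bound follows from Theorem 1 and Proposition 1(ii), (v).

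For the lower bounds, let $w=\sigma^2$ in the time-invariant case and $w=\tau$ in the time-varying case. Put
$$k=\Big\lceil3\Big(\frac T{wN\ln K}\Big)^{1/3}\Big\rceil,\qquad\delta=\frac1{4k},\qquad m=\Big\lfloor\frac K{5Nk}\Big\rfloor,\qquad h=\Big\lfloor\frac\tau2\Big\rfloor .$$
The assumptions give $k\le4(T/(wN\ln K))^{1/3}$, $Nk\le T$ and $Nkm\ge K/10$.

*The system.* A *cell* is a pair $j=(\ell,e)$ with $\ell\in U$ and $e\in\{0,\dots,k-1\}$. We call $\ell$ its own action. The arms are the pairs $(j,i)$ with $i\in\{1,\dots,m\}$. The chain of Section A.4 then needs at most $h+4Nkm\le K$ states.

Order the states as follows. The transit and surplus states come first, followed by the cells in lexicographic order. Inside cell $j$, list the states $((j,i),1)$ by increasing $i$, and then the states $((j,i),2)$ by decreasing $i$.

Given thresholds $\theta_j\in\{1,\dots,m\}$, define a profile $f$ as follows. Column $\ell$ equals $0$ before the cells with own action $\ell$, and $1$ after them. On the cell $j=(\ell,e)$ it equals
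$$\tfrac14+\delta\big(2e+\mathbf 1\{i>\theta_j\}\big)\ \text{ at }((j,i),1),\qquad\tfrac14+\delta\big(2e+1+\mathbf 1\{i\le\theta_j\}\big)\ \text{ at }((j,i),2).\tag{A.13}$$
To *mark* cell $j$, replace $\mathbf 1\{i\le\theta_j\}$ there by $\mathbf 1\{i<\theta_j\}$. Both marked and unmarked profiles belong to $\mathcal M$.

Let $f^\circ\in[\frac14,\frac34]$ denote (A.13) with each indicator replaced by $1/2$. At arm states, put $b=2-f^\circ$ for the own action and $b=3-f$ for the other actions, where $f\in\{0,1\}$ does not depend on $\theta$. Elsewhere put $b=2$.

The mean loss at an arm state is then $\frac12\pm\frac\delta8$ for the own action and $\frac34$ for the others. Without a mark, all gains are zero. Marking cell $j$ changes only the arm $(j,\theta_j)$, whose gain becomes $\delta/8$.

*The losses.* In the time-invariant case, use the two-point losses of Section A.4.

In the time-varying case, divide time into windows of length $h$. For each window draw an independent variable $\upsilon$, uniform on $(0,1)$. Throughout the window use the profile $\mathbf 1\{f>\upsilon\}\in\mathcal M$, with no further noise. This profile has mean $f$.

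Two stays at arm states are separated by at least $h$ transit steps, so at most one arm state is occupied in a window. That state is selected before any observation depends on the window's $\upsilon$. The own action there is always at least as good as the others. Also, the expected minimum in the definition of $R_T$ is at most the minimum for the mean profile. Hence (A.11) remains valid on average over the variables $\upsilon$.

*Information about the thresholds.* Fix a strategy. Let the $\theta_j$ be independent and uniform, and let $O$ be the observations in the unmarked model. The mutual information $I(\theta;O)$ is at most the expected relative entropy of the law of $O$ given $\theta$ with respect to any fixed law. Take the law obtained by replacing (A.13) with $f^\circ$.

In the time-invariant case, (A.12) bounds the contribution of each step by $\delta^2/(12\sigma^2)$. In the time-varying case, each window reveals at most one Bernoulli variable, with mean $f^\circ\pm\delta/2$, and contributes at most $\frac43\delta^2$. There are at most $6T/\tau$ windows. In both cases $I(\theta;O)\le8T\delta^2/w$. By independence of the thresholds,
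$$\frac1{Nk}\sum_jI(\theta_j;O)\le\frac{I(\theta;O)}{Nk}\le\frac T{2wNk^3}\le\frac{\ln K}{54}.\tag{A.14}$$

*The marked arm is rarely found.* Let $j$ be an independent uniform cell, and let $E$ be the event that arm $(j,\theta_j)$ is visited. At most $T$ arms are visited. So if $\theta_j$ is replaced by an independent copy, this event has probability at most $T/(Nkm)\le10/\sqrt K$.

The relative entropy between the true law of $(j,\theta_j,O)$ and this modified law is the left side of (A.14). By data processing and $K\ge10^8$,
$$\mathbb P(E)\le\frac{\frac1{54}\ln K+\ln2}{\frac12\ln K-\ln10}\le\frac{1/16}{3/8}=\frac16 .$$

Now mark cell $j$. The marked and unmarked models agree until the first arrival at arm $(j,\theta_j)$, so $\mathbb P(E)$ is unchanged. By (A.10), the expected fraction of time spent at the other arms is at least $\frac14-\frac16=\frac1{12}$. By (A.11), the average regret is at least
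$$\frac\delta{96}=\frac1{384k}\ge\frac1{1536}\Big(\frac{wN\ln K}T\Big)^{1/3}.$$
Some realization of $\theta$, $j$ and the window variables gives regret at least as large as this average. ▲
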